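\documentclass[11pt,oneside,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\grad}{\operatorname{grad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Contractive and dissipative numerical schemes of arbitrary order on symmetric spaces of nonpositive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct one-step schemes of every order on simply connected symmetric spaces of nonpositive curvature, such as hyperbolic space and the positive definite matrices, which are uniquely solvable and contractive for every globally defined monotone vector field and every step size. For gradient flows of geodesically convex energies they also dissipate the energy. The schemes are implicit, have finitely many stages and commute with isometries. Their errors are bounded in terms of the derivatives of the exact solution and a curvature bound, independently of stiffness and dimension. For nonsmooth convex energies they converge with order at least one half. The general construction is an existence result with unoptimized constants. At order two we give a two-stage scheme in closed form which is uniquely solvable, contractive and dissipative under the same assumptions. The results apply to total variation denoising of diffusion tensor images.

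\textbf{Keywords}: Geometric integration, B-stability, gradient flows, symmetric spaces, summation by parts, DTI denoising.

\textbf{Classification}: 65L20, 65L06, 53C35, 47H05
\end{abstract}

\section{Introduction}

The gradient flow of a convex energy decreases the energy along each solution, and it does not increase the distance between two solutions. One would like a numerical scheme to retain both properties for all step sizes. In Euclidean space, the second property is known as B-stability \cite{butcher}. Algebraically stable Runge--Kutta methods have it \cite{burrage}, they exist at every order, and the property is the basis for error bounds that do not depend on stiffness \cite{hairerwanner}. Energy dissipation by Runge--Kutta methods is studied in \cite{hairerlubich,shinlee,zaitzeff}, and for B-stable diagonally implicit methods in \cite{ramirez}.

On Riemannian manifolds, Celledoni, Eidnes, Owren and Ringholm \cite{ceor} obtain dissipation by means of discrete Riemannian gradients; see also \cite{ceor2,zhou}. They point out that discrete gradient methods may fail to damp stiff components, and they close by asking about convergence, stability and order when such methods are used as ODE solvers. We pursue these three questions for dissipative schemes in general, without insisting on the discrete gradient form.

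Little is known about contractivity in the presence of curvature. The geodesic implicit Euler method is contractive when the curvature is nonpositive \cite{jost,mayer,li,arnold}. Arnold, Celledoni, \c{C}okaj, Owren and Tumiotto \cite{arnold}, who formulate B-stability on Riemannian manifolds, prove it for this method and examine midpoint rules numerically. Conditional results for the explicit Euler method are given in \cite{ghirardelli}. We know of no published scheme of order higher than one that is contractive for all step sizes and all monotone vector fields on a non-flat Hadamard manifold.

Our main result, Theorem~\ref{thm:main}, provides such schemes at every order on every simply connected symmetric space of nonpositive curvature. For globally monotone fields, one and the same scheme is uniquely solvable and contractive, and it satisfies an error bound of full order that involves only the smoothness of the exact solution. If the field is strongly monotone, the contraction factor tends to zero as the step size grows. If it is the negative gradient or subdifferential of a convex energy, the energy decreases.

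We start from a Runge--Kutta method in normal coordinates, in the manner of Munthe-Kaas \cite{mk99,mk24}, written in summation-by-parts form \cite{nordstrom,boom}. Curvature adds terms of indefinite sign to the identity behind algebraic stability. We show that on a symmetric space these terms are absorbed by a nonlinear artificial viscosity that is too small to affect the order. Nonlinear viscosity goes back to von Neumann and Richtmyer \cite{vnr}; ours is built from the anisotropic norm of Fabes and Rivi\`ere \cite{fabes}. At order two, the least coefficient that satisfies our criterion turns out to be the fitting factor known from Il'in's scheme for convection--diffusion problems \cite{ilin}.

After fixing notation, we state the problem in section 2. Section 3 contains a general criterion for contractivity, the second-order scheme, and the schemes of arbitrary order. Section 4 applies the results to the DTI denoising problem of \cite{weinmann,ceor}, and section 5 discusses limitations and open questions.

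\subsection*{Notation and preliminaries}

\begin{table}[ht]
\caption{Notation}
\begin{center}
\begin{tabular}{c l}
Symbol & Meaning\\
\hline
$M$ & Hadamard manifold\\
$\ip{\cdot}{\cdot}$, $|\cdot|$, $d$ & metric, norm and distance, on $M$ or on a power of $M$\\
$\nabla$, $R$ & Levi-Civita connection and curvature tensor\\
$\exp_z$, $\log_z$ & Riemannian exponential at $z$ and its inverse\\
$\tau$, $p$ & step size and order\\
$Y=(Y_0,\dots,Y_N)$ & stages, a point of $M^{N+1}$\\
$\eta=(\eta_0,\dots,\eta_N)$ & tangent vector at $Y$
\end{tabular}
\end{center}
\end{table}

A Hadamard manifold is a complete, simply connected, finite-dimensional Riemannian manifold of nonpositive sectional curvature. On such a manifold, $\log_z$ is a globally defined $1$-Lipschitz diffeomorphism, and $d$ is convex on $M\times M$ \cite{bacak}.

Let $\gamma:[0,1]\to M$ be a geodesic depending on a parameter $\sigma$, let $J=\partial_\sigma\gamma$ be its Jacobi field, and put $h=\frac12|J|^2$. Dots denote derivatives in $t$, and primes derivatives in $\sigma$. The symmetry of the connection and the Jacobi equation give
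\begin{align}
\ip{\nabla_\sigma\dot\gamma}{J}=\dot h,\qquad
\ddot h=|\dot J|^2-\ip{R(J,\dot\gamma)\dot\gamma}{J}\ge0. \label{eq:jacobi}
\end{align}
In particular,
\begin{align}
\dot h(0)\le h(1)-h(0)\le \dot h(1). \label{eq:convex}
\end{align}
The function $|J|$ is convex too, so $\dot h(1)\ge|J(1)|^2$ if $J(0)=0$.

A Hadamard manifold is a symmetric space if $\nabla R=0$. Its curvature is then bounded, and after scaling the metric we may assume that the sectional curvatures lie in $[-1,0]$. We use the following standard facts \cite[Chapters IV and V]{helgason}. For each $z\in M$ there is a Lie algebra with an inner product and an orthogonal decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$, where $\mathfrak p=T_zM$ isometrically, such that for $U,X\in\mathfrak p$ the map $\ad_U=[U,\cdot\,]$ is self-adjoint, sends $\mathfrak p$ into $\mathfrak k$ and $\mathfrak k$ into $\mathfrak p$, and
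\begin{align*}
R(X,U)U=-\ad_U^2X.
\end{align*}
A Euclidean factor of $M$ corresponds to a central summand of $\mathfrak g$. The curvature normalization means that $\|\ad_U\|\le|U|$. Finally, each vector in $T_zM$ is the value at $z$ of a Killing field $K$ with $\nabla K(z)=0$.

\section{The problem}

We consider the initial value problem
\begin{align}
\dot u\in F(u),\qquad u(0)=u^0\in M. \label{eq:ode}
\end{align}
Set-valued fields are allowed in order to include nonsmooth energies.

\begin{definition}
Let $F$ be an upper semicontinuous map which assigns to each $u\in M$ a nonempty compact convex subset of $T_uM$, and let $\lambda\ge0$. Then $F$ is \emph{$\lambda$-monotone} if
\begin{align}
\ip{f_1}{\dot\gamma(1)}-\ip{f_0}{\dot\gamma(0)}\le-\lambda\, d(\gamma(0),\gamma(1))^2 \label{eq:mono}
\end{align}
for all geodesics $\gamma:[0,1]\to M$ and all $f_0\in F(\gamma(0))$, $f_1\in F(\gamma(1))$. It is \emph{monotone} if this holds with $\lambda=0$.
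\end{definition}

For a $C^1$ vector field, \eqref{eq:mono} is the condition $\ip{\nabla_XF}{X}\le-\lambda|X|^2$ of \cite{arnold}. It implies that the flow is Lipschitz with constant $e^{-\lambda t}$.

The main example is $F=-\partial V$, where $V:M\to\mathbb R$ is geodesically convex and $\partial V(u)$ consists of the vectors $g\in T_uM$ with
\begin{align}
V(z)\ge V(u)+\ip{g}{\log_uz}\qquad\text{for all }z\in M. \label{eq:subgrad}
\end{align}
This field is monotone \cite{li}, and it is $\lambda$-monotone if $V$ is $\lambda$-strongly convex. Its flow exists for all $t\ge0$, decreases $V$, and satisfies \cite{mayer,bacak}
\begin{align}
d(u(t+\tau),z)^2-d(u(t),z)^2\le2\tau\big(V(z)-V(u(t+\tau))\big)\qquad\text{for all }z\in M. \label{eq:evi}
\end{align}

We seek one-step maps $u\mapsto u^+$ of high order which use finitely many values of $F$ and are defined for all $\tau>0$. They should be \emph{contractive}, meaning $1$-Lipschitz, for every monotone $F$, and should satisfy $V(u^+)\le V(u)$ when $F=-\partial V$ with $V$ convex.

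\medskip\noindent
\textbf{Remark:} The definition of B-stability in \cite{arnold} also involves a convex subset of $M$ that is assumed to be invariant under the flow and the scheme. As in the classical Euclidean theory, we take this subset to be $M$. We make no claim about invariance of smaller sets.

\section{Numerical scheme}

Our schemes are determined by a vector field $D=(D_0,\dots,D_N)$ on $M^{N+1}$, which plays the role of a weighted time derivative and does not depend on $F$ or $\tau$. For a tangent vector $\eta$ and positive numbers $a_0,\dots,a_N$, write
\begin{align*}
B_D(\eta)=\sum_{i=0}^N\ip{\nabla_\eta D_i}{\eta_i},\qquad
B^a_D(\eta)=\sum_{i=0}^Na_i\ip{\nabla_\eta D_i}{\eta_i}.
\end{align*}

\begin{definition}
A $C^1$ vector field $D$ on $M^{N+1}$ is \emph{admissible} if it vanishes on the diagonal $Y_0=\dots=Y_N$, and there are constants $a_i\in[1,2]$ and $c>0$ such that, for all $Y$ and $\eta$,
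\begin{align}
B_D(\eta)&\ge\tfrac12|\eta_N|^2-\tfrac12|\eta_0|^2, \label{eq:A1}\\
a_0|\eta_0|^2+B^a_D(\eta)&\ge c|\eta|^2. \label{eq:A2}
\end{align}
\end{definition}

These conditions are nonlinear counterparts of algebraic stability and of the coercivity condition on the Runge--Kutta matrix in \cite[Sections IV.12 and IV.14]{hairerwanner}. Let $b_0,\dots,b_N\ge0$ have sum one, and put $G_0(u,Y)=D_0(Y)-\log_{Y_0}u$ and $G_i(u,Y)=D_i(Y)$ for $i\ge1$. One step of the scheme is
\begin{align}
G_i(u,Y)\in\tau b_iF(Y_i),\quad i=0,\dots,N,\qquad u^+=Y_N. \label{eq:scheme}
\end{align}
We write $u^{k+1}=(u^k)^+$. A \emph{residual} of an arbitrary $Y\in M^{N+1}$ is a vector $r$ with $r_i\in G_i(u,Y)-\tau b_iF(Y_i)$.

\begin{proposition}\label{prop:general}
Let $M$ be a Hadamard manifold, $D$ admissible, $F$ $\lambda$-monotone and $\tau>0$.
\begin{enumerate}
\item[(i)] For each $u$, the system \eqref{eq:scheme} has exactly one solution $Y$. If $\tilde Y$ has a residual $r$, then $d(Y,\tilde Y)\le2|r|/c$.
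\item[(ii)] For all $u,\tilde u\in M$, we have $(1+2\tau\lambda b_N)\,d(u^+,\tilde u^+)^2\le d(u,\tilde u)^2$.
\item[(iii)] Let $F=-\partial V$ with $V$ convex, and suppose that every step satisfies
\begin{align}
V(u)-\sum_ib_iV(Y_i)\le2\big(V(u)-V(u^+)\big). \label{eq:stages}
\end{align}
Then
\begin{align}
d(u^k,u(k\tau))^2\le4\tau\big(V(u^0)-V(u^k)\big)\qquad\text{for all }k. \label{eq:half}
\end{align}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix $u$, and let $Y(\sigma)$, $0\le\sigma\le1$, be a geodesic in $M^{N+1}$ with velocity $\eta$. The vector $-\log_{Y_0}u$ is the final velocity of the geodesic from $u$ to $Y_0$, whose Jacobi field vanishes at $u$. By \eqref{eq:jacobi}, the observation after \eqref{eq:convex}, and \eqref{eq:A2},
\begin{align*}
\frac{\mathrm d}{\mathrm d\sigma}\sum_ia_i\ip{G_i}{\eta_i}\ge a_0|\eta_0|^2+B^a_D(\eta)\ge c|\eta|^2.
\end{align*}
Integrating and using \eqref{eq:mono}, we find for any residuals $r(0)$ and $r(1)$ of the endpoints that
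\begin{align}
\sum_ia_i\big(\ip{r_i(1)}{\eta_i(1)}-\ip{r_i(0)}{\eta_i(0)}\big)\ge c\,d(Y(0),Y(1))^2. \label{eq:strong}
\end{align}
This gives uniqueness and the residual bound.

For existence, take $Y_i(\sigma)=\exp_u(\sigma\xi_i)$ with $\xi\in(T_uM)^{N+1}$. Let $\mathcal T(\xi)$ be the set of all $(a_ir_i(1))_i$, transported back to $u$ along these geodesics. The map $\mathcal T$ is upper semicontinuous with nonempty compact convex values. By \eqref{eq:strong}, every element of $\mathcal T(\xi)$ has positive inner product with $\xi$ when $|\xi|$ is large. Kakutani's fixed point theorem therefore yields a zero of $\mathcal T$.

(ii) Join the two solutions $(u,Y)$ and $(\tilde u,\tilde Y)$ by a geodesic in $M^{N+2}$, and put $\varphi(\sigma)=\sum_i\ip{G_i}{\eta_i}$. By \eqref{eq:jacobi} and \eqref{eq:convex}, the term $-\log_{Y_0}u$ contributes at least $\frac12|\eta_0|^2-\frac12|u'|^2$ to $\varphi'$. Adding \eqref{eq:A1} and integrating gives
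\begin{align}
\varphi(1)-\varphi(0)\ge\tfrac12d(Y_N,\tilde Y_N)^2-\tfrac12d(u,\tilde u)^2. \label{eq:twopoint}
\end{align}
By \eqref{eq:scheme} and \eqref{eq:mono}, the left side is at most $-\tau\lambda b_Nd(Y_N,\tilde Y_N)^2$.

(iii) Inequality \eqref{eq:twopoint} holds for any two points of $M^{N+2}$. Apply it to the geodesic from $(z,\dots,z)$, where $G=0$, to the solution $(u,Y)$. With \eqref{eq:subgrad}, this gives
\begin{align*}
d(u^+,z)^2-d(u,z)^2\le2\tau\Big(V(z)-\sum_ib_iV(Y_i)\Big).
\end{align*}
We now argue as for the implicit Euler method \cite{nsv}. Take $u=u^k$ and $z=u((k+1)\tau)$, and add \eqref{eq:evi} with $t=k\tau$ and $z=u^k$. The squared error then increases in this step by at most $2\tau(V(u^k)-\sum_ib_iV(Y_i))$. Use \eqref{eq:stages} and sum over the steps.
\end{proof}

\subsection{A scheme of order two}

In this subsection, $M$ is a Hadamard manifold with sectional curvatures in $[-1,0]$, and $\nu\ge1$ is a constant such that
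\begin{align}
\big|\ip{(\nabla_XR)(W,X)X}{W}\big|\le2(\nu-1)\,|X|\,\big|\ip{R(W,X)X}{W}\big| \label{eq:nablaR}
\end{align}
for all tangent vectors $X,W$ at a common point. On a symmetric space we may take $\nu=1$. Such a $\nu$ also exists if $\nabla R$ is bounded and the sectional curvature is bounded away from zero. Put
\begin{align*}
r=d(Y_0,Y_1),\qquad\theta=\coth(\nu r)-\frac1{\nu r},
\end{align*}
with $\theta=0$ at $r=0$. Then $\theta$ increases with $r$ and lies in $[0,1)$. The scheme is
\begin{align}
\begin{aligned}
(1-\theta)\log_{Y_0}Y_1-2\log_{Y_0}u&\in\tau F(Y_0),\\
-(1+\theta)\log_{Y_1}Y_0&\in\tau F(Y_1),
\end{aligned}
\qquad u^+=Y_1. \label{eq:two}
\end{align}
In Euclidean space, with $\theta$ replaced by zero, this is the two-stage Lobatto IIIC method.

\begin{theorem}\label{thm:two}
Under the above assumptions on $M$, let $F$ be $\lambda$-monotone and $\tau>0$. Then \eqref{eq:two} is uniquely solvable, and
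\begin{align*}
d(u^+,\tilde u^+)\le(1+\tau\lambda)^{-1/2}d(u,\tilde u).
\end{align*}
If $F=-\partial V$ with $V$ convex, then $V(u^+)\le V(u)-\frac7{16\tau}d(u,u^+)^2$, and \eqref{eq:half} holds. If $F$ is smooth, the scheme has classical order at least two.
\end{theorem}

\begin{proof}
Let $\gamma$ be the geodesic from $Y_0$ to $Y_1$. The scheme is \eqref{eq:scheme} with $N=1$, $b_0=b_1=\frac12$ and
\begin{align*}
D_0=\tfrac12(1-\theta)\dot\gamma(0),\qquad D_1=\tfrac12(1+\theta)\dot\gamma(1).
\end{align*}
This field is $C^1$, since $\theta=O(r)$ and $\mathrm d\theta/\mathrm dr$ is bounded. For $r>0$, \eqref{eq:jacobi} and the first variation formula give
\begin{align*}
B_D(\eta)=\tfrac12(1-\theta)\dot h(0)+\tfrac12(1+\theta)\dot h(1)+\tfrac12\frac{\mathrm d\theta}{\mathrm dr}\,r\,(r')^2.
\end{align*}
The last term is nonnegative, so
\begin{align}
B_D(\eta)-\big(h(1)-h(0)\big)\ge\frac12\int_0^1(2t-1+\theta)\,\ddot h(t)\,\mathrm dt. \label{eq:peano}
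\end{align}
The operator $\mathcal R=-R(\cdot,\dot\gamma)\dot\gamma$ satisfies $0\le\mathcal R\le r^2$, and
\begin{align*}
\ddot h=|\dot J|^2+\ip{\mathcal RJ}{J},\qquad\dddot h=4\langle\mathcal RJ,\dot J\rangle+\langle\dot{\mathcal R}J,J\rangle.
\end{align*}
The first term in $\dddot h$ is at most $2r\ddot h$ in modulus, so $|\dddot h|\le2\nu r\ddot h$ by \eqref{eq:nablaR}. Hence $e^{2\nu rt}\ddot h$ is nondecreasing. By the choice of $\theta$, the function $(2t-1+\theta)e^{-2\nu rt}$ has integral zero over $[0,1]$, and it changes sign once, from negative to positive. The integral in \eqref{eq:peano} is therefore nonnegative. This proves \eqref{eq:A1}, by continuity also for $r=0$. It implies \eqref{eq:A2} with $a_0=a_1=1$ and $c=\frac12$, so Proposition~\ref{prop:general} applies.

Let $F=-\partial V$ and $\delta=d(u,Y_0)$. From \eqref{eq:subgrad} and \eqref{eq:two},
\begin{align*}
\tau\big(V(u)-V(Y_0)\big)\ge2\delta^2-\delta r,\qquad\tau\big(V(Y_0)-V(Y_1)\big)\ge r^2.
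\end{align*}
Since $2\delta^2-\delta r+r^2=\frac7{16}(\delta+r)^2+\frac1{16}(5\delta-3r)^2$, the energy inequality follows. So does \eqref{eq:stages}, because $V(Y_0)\ge V(Y_1)$.

Finally, let $F$ be smooth and use normal coordinates centred at $u$. The residual bound with $\tilde Y=(u,u)$ gives $Y_0,Y_1=O(\tau)$. For such points, $\log_xy=y-x+O(\tau^3)$. Subtracting the equations in \eqref{eq:two} gives $Y_0=O(\tau^2)$. Adding them then gives $Y_1=\frac\tau2(F(0)+F(Y_1))+O(\tau^3)$, which is the trapezoidal rule up to $O(\tau^3)$.
\end{proof}

\noindent\textbf{Remark:} On the hyperbolic plane of curvature $-1$, with $\nu=1$, a normal Jacobi field of length $e^{-rt}$ gives equality in \eqref{eq:A1}. No smaller function $\theta$ satisfies that condition. Note that $\theta=r/3+O(r^3)$ is not a smooth function of the stages.

\subsection{Schemes of arbitrary order}

\begin{theorem}\label{thm:main}
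For every integer $p\ge1$ there are $N$ and $C$, depending only on $p$, with the following property. On every simply connected symmetric space $M$ with sectional curvatures in $[-1,0]$ there is a scheme of the form \eqref{eq:scheme}, equivariant under the isometries of $M$, such that for every $\lambda$-monotone $F$ and every $\tau>0$:
\begin{enumerate}
\item[(i)] The stage equations have exactly one solution, and
\begin{align*}
d(u^+,\tilde u^+)\le(1+\tau\lambda/N)^{-1/2}\,d(u,\tilde u)\qquad\text{for all }u,\tilde u\in M.
\end{align*}
\item[(ii)] If $F=-\partial V$ with $V:M\to\mathbb R$ convex, then \eqref{eq:half} holds, and
\begin{align*}
V(u^+)\le V(u)-\frac1{2\tau}\,d(u,u^+)^2.
\end{align*}
\item[(iii)] If the solution of \eqref{eq:ode} is $C^{p+1}$ on $[0,T]$, with $|\nabla_t^{j-1}\dot u|\le\Lambda^j$ for $1\le j\le p+1$, then
\begin{align*}
d(u^k,u(k\tau))\le C\,T\Lambda^{p+1}\tau^p\qquad\text{whenever }k\tau\le T.
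\end{align*}
\end{enumerate}
\end{theorem}

The proof occupies the rest of the section. We first construct a difference operator of order $p$ that is close to the backward difference. We then transfer it to $M$ near the diagonal, where the viscosity is needed. Away from the diagonal, we join it to a chain of implicit Euler steps.

\subsubsection{A summation-by-parts operator}

Let $c_i=i/N$. A grid function is a vector $X=(X_0,\dots,X_N)$, and we identify a polynomial with its values at the nodes $c_i$. Write $X\cdot Z=\sum_iX_iZ_i$, $\Delta X_i=X_i-X_{i-1}$ and $X|_0^1=X_N-X_0$.

\begin{lemma}\label{lem:sbp}
For all sufficiently large $N$, depending on $p$, there are weights $b_0=0$ and $b_1,\dots,b_N\ge1/(2N)$ and a matrix $Q$ such that the following hold for all grid functions $X$ and polynomials $P$ of degree at most $p$.
\begin{enumerate}
\item[(a)] The quadrature rule $(b_i,c_i)$ on $[0,1]$ is exact up to degree $2p-1$, and $(QP)_i=b_i\dot P(c_i)$.
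\item[(b)] $P\cdot QX+X\cdot QP=(PX)|_0^1$ and $X\cdot QX\ge\frac12X^2|_0^1$.
\item[(c)] $(QX)_0=0$, and $|(QX)_i-\Delta X_i|\le\frac1{50}N^{-3/2}\max_j|X_j|$ for $i\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Implied constants in this proof depend only on $p$. For $i\ge1$, seek $b_i=(1+\psi(c_i))/N$ with $\psi$ a polynomial of degree at most $2p-1$. Exactness is a linear system for the coefficients of $\psi$. Its matrix tends to the Hilbert matrix as $N\to\infty$, and its right side is $O(1/N)$. Thus $b_i=1/N+O(N^{-2})$.

Let $\Pi X$ be the polynomial of degree at most $p$ that minimizes $\sum_ib_i(X_i-(\Pi X)(c_i))^2$, and put $X^\perp=X-\Pi X$. Define $Q$ by
\begin{align}
Z\cdot QX=\int_0^1(\Pi Z)\,\frac{\mathrm d}{\mathrm dt}(\Pi X)\,\mathrm dt+\big((\Pi Z)X^\perp\big)\big|_0^1+\sum_{j=1}^NZ_j^\perp\,\Delta X_j^\perp. \label{eq:Q}
\end{align}
By exactness and orthogonality, $\int_0^1(\Pi Z)\dot P\,\mathrm dt=\sum_ib_iZ_i\dot P(c_i)$, which proves (a). The identity in (b) follows from \eqref{eq:Q} by integration by parts, and taking $Z=X$ gives
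\begin{align*}
X\cdot QX=\tfrac12X^2\big|_0^1+\tfrac12\sum_{j=1}^N(\Delta X_j^\perp)^2.
\end{align*}

The right side of \eqref{eq:Q} does not involve $Z_0$, so $(QX)_0=0$. Let $Z$ be the $i$th unit vector, $i\ge1$. Since the Gram matrices converge, $\Pi Z=b_i\kappa$ for a polynomial $\kappa$ with coefficients $O(1)$. Suppose that $\max_j|X_j|\le1$. Then $P=\Pi X$ has coefficients $O(1)$, and $X^\perp_j=O(1)$. Summation by parts in \eqref{eq:Q} gives
\begin{align*}
(QX)_i-\Delta X_i=\big(b_i\dot P(c_i)-\Delta P_i\big)+b_i\sum_{j=0}^{N-1}\big(\kappa(c_{j+1})-\kappa(c_j)\big)X_j^\perp.
\end{align*}
The first term is $O(N^{-2})$. Subtracting $\sum_jb_j\dot\kappa(c_j)X_j^\perp=0$ from the last sum shows that this sum is $O(1/N)$. The whole expression is therefore $O(N^{-2})$, which proves (c) for large $N$.
\end{proof}

The lemma extends to grid functions with values in a Euclidean space, with products read as inner products. We fix such an $N>p$. From now on, all constants and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in $M$.

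Put $a_i=2-c_i$. Summation by parts gives, for any vectors $X_i$,
\begin{align}
a_0|X_0|^2+\frac12\sum_{i=1}^Na_i\big(|X_i|^2-|X_{i-1}|^2\big)\ge\frac{|X|^2}{2N},\qquad|X|^2=\sum_{i=0}^N|X_i|^2. \label{eq:abel}
\end{align}
We have $\ip{X_i}{\Delta X_i}\ge\frac12(|X_i|^2-|X_{i-1}|^2)$ and $\sum_{i\ge1}|X_i|\le\sqrt N|X|$. Hence (c) implies
\begin{align}
a_0|X_0|^2+\sum_ia_i\ip{X_i}{(QX)_i}\ge\Big(\frac1{2N}-\frac1{25N}\Big)|X|^2\ge\frac{|X|^2}{3N}. \label{eq:flat}
\end{align}

On $M$, the backward difference is the field
\begin{align*}
E_0=0,\qquad E_i=-\log_{Y_i}Y_{i-1}\quad(i\ge1).
\end{align*}
By \eqref{eq:jacobi} and \eqref{eq:convex}, $\ip{\nabla_\eta E_i}{\eta_i}\ge\frac12(|\eta_i|^2-|\eta_{i-1}|^2)$ for $i\ge1$. So $E$ satisfies \eqref{eq:A1}, and by \eqref{eq:abel} it satisfies \eqref{eq:A2} with $c=1/(2N)$.

\subsubsection{The scheme near the diagonal}

Let $z(\sigma)$ be a curve with $z'(0)=\eta_0$. For a vector field $X$ along $z$, define at $\sigma=0$
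\begin{align*}
\hat X=\nabla_\sigma X+[X,\eta_0]\in\mathfrak p\oplus\mathfrak k.
\end{align*}
For $U\in\mathfrak p$ and $w\in\mathfrak g$, put
\begin{align}
q(U,w)=\int_0^1(1-t)\,|e^{t\ad_U}w|^2\,\mathrm dt=\frac12|w|^2+\sum_{n\ge3}\frac{2^{n-2}}{n!}\ip{w}{\ad_U^{n-2}w}. \label{eq:q}
\end{align}
We write $\mathrm dq(U,w)[Z,\omega]$ for the derivative of $q$ in the direction $(Z,\omega)$.

\begin{lemma}\label{lem:var}
Let $U$ and $Z$ be vector fields along $z$, let $\xi=(\exp_zU)'$, and let $h$ be associated with the geodesics $\exp_z(tU)$. At $\sigma=0$ we have $\ddot h(t)=|e^{t\ad_U}\hat U|^2$, and
\begin{align}
\tfrac12|\xi|^2&=\tfrac12|\eta_0|^2+\langle\eta_0,\hat U\rangle+q(U,\hat U), \label{eq:v1}\\
\ip{\mathrm d\exp_z|_UZ}{\xi}&=\ip{\eta_0}{Z}+\mathrm dq(U,\hat U)[0,Z], \label{eq:v2}\\
\ip{\nabla_\sigma(\mathrm d\exp_z|_UZ)}{\xi}&=\langle\eta_0,\hat Z\rangle+\mathrm dq(U,\hat U)[Z,\hat Z]. \label{eq:v3}
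\end{align}
\end{lemma}

\begin{proof}
Put $A=\ad_U$. Since $R$ is parallel, the Jacobi equation in a parallel frame is $\ddot J=A^2J$, with $J(0)=\eta_0$ and $\dot J(0)=\nabla_\sigma U$. Hence $\dot J+AJ=e^{tA}\hat U$. As $\dot J\in\mathfrak p$ and $AJ\in\mathfrak k$ are orthogonal,
\begin{align*}
\ddot h=|\dot J|^2+|AJ|^2=|e^{tA}\hat U|^2.
\end{align*}
Taylor's formula for $h(1)$ gives \eqref{eq:v1}. To obtain \eqref{eq:v2}, replace $U$ by $U+\epsilon\sigma Z$ in \eqref{eq:v1} and differentiate at $\epsilon=0$. To obtain \eqref{eq:v3}, do the same with $U+\epsilon Z$ and use $\nabla_\epsilon\partial_\sigma=\nabla_\sigma\partial_\epsilon$.
\end{proof}

Taking $\eta_0=0$ shows that the metric in normal coordinates is $X\mapsto2q(U,X)$. On $|U|\le1$ it is uniformly positive definite, and its derivatives of each order are bounded independently of $M$ as multilinear maps. The Christoffel symbols and their derivatives are therefore bounded in the same sense.

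For $Y\in M^{N+1}$, put
\begin{align*}
z=Y_0,\qquad U_i=\log_zY_i,\qquad S=\frac12\sum_i|U_i|^2=\frac12|U|^2,\qquad\ell=\sum_{i=1}^Nd(Y_i,Y_{i-1}).
\end{align*}
Then $\max_i|U_i|\le\ell\le C|U|$. For $1\le k\le N$, let $L_k(X)=\sum_{i=0}^NL_{ki}X_i$ be the coefficient of $t^k$ in the polynomial of degree at most $N$ that interpolates $X$. Thus $L_k(t^j)=\delta_{kj}$ for $0\le j\le N$. Since $U_0=0$,
\begin{align*}
U_i=\sum_{k=1}^Nc_i^kv_k,\qquad v_k=L_k(U).
\end{align*}
We give the mode $v_k$ the weight $m_k=\min(k,p)$. Let $\beta\in(0,1]$ and $\Gamma>0$ be constants to be chosen. For $U\ne0$, define $\rho>0$ by
\begin{align}
\sum_{k=1}^N\frac{|v_k|^2}{s_k^2}=1,\qquad s_k=\rho^{m_k}\beta^{-m_k^2}. \label{eq:rho}
\end{align}
The function $\rho$ is smooth for $U\ne0$ and tends to zero with $|U|$. Now set
\begin{align}
Z_i=\Gamma\rho^{2p+1}\sum_{k=1}^NL_{ki}\frac{v_k}{s_k^2},\qquad
H_i=\mathrm d\exp_z|_{U_i}\big((QU)_i+Z_i\big), \label{eq:H}
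\end{align}
with $Z=0$ when $U=0$. The term $Z$ is the artificial viscosity.

\begin{lemma}\label{lem:local}
The field $H$ is $C^1$. There are $\beta$, $\Gamma$, $C$ and $S_*\in(0,\frac12]$, depending only on $p$, such that where $S\le S_*$:
\begin{enumerate}
\item[(a)] $H$ satisfies \eqref{eq:A1};
\item[(b)] $H$ satisfies \eqref{eq:A2} with $c=1/(4N)$;
\item[(c)] $|H_i-E_i|\le\ell/(40N)$ for all $i$;
\item[(d)] $|\ip{H-E}{\eta}|\le C|U||\hat U|$, where $\hat U_i$ is computed along a curve with velocity $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $0<\rho\le1$. Write $v_k=s_kx_k$ and $\hat v_k=s_ky_k$, so that $|x|=1$ and
\begin{align}
U_i=\sum_ks_kc_i^kx_k,\qquad\hat U_i=\sum_ks_kc_i^ky_k. \label{eq:modes}
\end{align}
Differentiating \eqref{eq:rho}, and using $\mathfrak p\perp\mathfrak k$, gives
\begin{align*}
\vartheta:=\frac{\rho'}{\rho}=\frac1{\bar m}\sum_k\ip{x_k}{y_k},\qquad\bar m=\sum_km_k|x_k|^2\ge1.
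\end{align*}
With $y_k^*=y_k+(2p+1-2m_k)\vartheta x_k$ we have $|y^*|\le2p|y|$ and
\begin{align}
(Z_i,\hat Z_i)=\Gamma\rho^{2p+1}\sum_k\frac{L_{ki}}{s_k}\,(x_k,y_k^*). \label{eq:Zhat}
\end{align}
Since $s_k\ge\rho^p$, it follows that
\begin{align}
|Z|\le C\Gamma\min\big(\rho|U|,\rho^{p+1}\big),\qquad|\hat Z|\le C\Gamma\rho|\hat U|. \label{eq:small}
\end{align}
In particular, the derivative of $Z$ tends to zero at the diagonal, and $H$ is $C^1$. By continuity it suffices to prove (a)--(d) off the diagonal.

\smallskip
(a) By \eqref{eq:v1} and \eqref{eq:v3}, $B_H(\eta)-\frac12(|\eta_N|^2-|\eta_0|^2)=I_Q+I_Z$, where
\begin{align*}
I_Q&=\sum_i\mathrm dq(U_i,\hat U_i)[(QU)_i,(Q\hat U)_i]-q(U_N,\hat U_N),\\
I_Z&=\sum_i\mathrm dq(U_i,\hat U_i)[Z_i,\hat Z_i].
\end{align*}
The terms of the form $\ip{\eta_0}{\cdot}$ have cancelled, because $\sum_i(Q\hat U)_i=\hat U_N$ by Lemma~\ref{lem:sbp}(b) with $P=1$, and $\sum_iL_{ki}=L_k(1)=0$.

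Consider $I_Q$ first. The term $\frac12|w|^2$ of \eqref{eq:q} contributes a nonnegative amount, by Lemma~\ref{lem:sbp}(b). Insert \eqref{eq:modes} in the term of degree $n\ge3$. This gives one summand for each $(j_1,\dots,j_n)\in\{1,\dots,N\}^n$. As $\|\ad_{x_k}\|\le1$, the summand has modulus at most
\begin{align*}
\frac{2^{n-2}}{n!}\,s_{j_1}\cdots s_{j_n}\,|\Omega|\,|y|^2,\qquad
\Omega=\sum_{l=1}^nt^{j-j_l}\cdot Qt^{j_l}-1,\qquad j=j_1+\dots+j_n.
\end{align*}
We claim that $\Omega=0$ if $m_{j_1}+\dots+m_{j_n}\le2p$. Since $n\ge3$, at most one index then exceeds $p$.
\begin{itemize}
\item If none does, then $j\le2p$, and $\Omega=\sum_ib_i\,jc_i^{j-1}-1=0$ by Lemma~\ref{lem:sbp}(a).
\item If $j_1>p$, say, then $P=t^{j-j_1}$ has degree at most $p$. By Lemma~\ref{lem:sbp}(a) the terms with $l\ge2$ add up to $t^{j_1}\cdot QP$. So $\Omega=P\cdot Qt^{j_1}+t^{j_1}\cdot QP-1=0$ by Lemma~\ref{lem:sbp}(b).
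\end{itemize}
In the remaining summands, $s_{j_1}\cdots s_{j_n}\le\rho^{2p+1}\beta^{-np^2}$ and $|\Omega|\le Cn$. There are at most $N^n$ of them, and the factor $1/n!$ makes the series converge. Hence
\begin{align}
I_Q\ge-C_\beta\,\rho^{2p+1}|y|^2, \label{eq:IQ}
\end{align}
where $C_\beta$ depends only on $p$ and $\beta$.

Next, by \eqref{eq:Zhat},
\begin{align*}
\frac{I_Z}{\Gamma\rho^{2p+1}}=\sum_k\frac1{s_k}\sum_iL_{ki}\,\mathrm dq(U_i,\hat U_i)[x_k,y_k^*].
\end{align*}
The term $\frac12|w|^2$ of \eqref{eq:q} contributes
\begin{align*}
\sum_k\ip{y_k}{y_k^*}=|y|^2+(2p+1)\bar m\vartheta^2-2\vartheta\sum_km_k\ip{x_k}{y_k}\ge\frac12|y|^2,
\end{align*}
because the last product is at most $\frac12|y|^2+2\vartheta^2\sum_km_k^2|x_k|^2\le\frac12|y|^2+2p\bar m\vartheta^2$ in modulus. The term of degree $n\ge3$ gives one summand for each $k$ and $(j_1,\dots,j_{n-1})$, of modulus at most
\begin{align*}
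2pn\,\frac{2^{n-2}}{n!}\,\frac{s_{j_1}\cdots s_{j_{n-1}}}{s_k}\,|L_k(t^j)|\,|y|^2,\qquad j=j_1+\dots+j_{n-1}.
\end{align*}
Here $|L_k(t^j)|\le C$, and $L_k(t^j)=0$ unless $j=k$ or $j>N$. In both of these cases, $\sum_lm_{j_l}\ge\min(j,p)\ge m_k$.
\begin{itemize}
\item If $\sum_lm_{j_l}=m_k$, then $n\le p+1$, and since there are at least two factors,
\begin{align*}
\frac{s_{j_1}\cdots s_{j_{n-1}}}{s_k}=\beta^{\,m_k^2-\sum_lm_{j_l}^2}\le\beta^2.
\end{align*}
\item If $\sum_lm_{j_l}>m_k$, this ratio is at most $\rho\beta^{-np^2}$.
\end{itemize}
Summing as before, we obtain
\begin{align*}
I_Z\ge\Gamma\rho^{2p+1}|y|^2\big(\tfrac12-C\beta^2-C'_\beta\,\rho\big),
\end{align*}
with $C$ independent of $\beta$. Choose $\beta$ with $C\beta^2\le\frac18$, then $\Gamma=4C_\beta$, and then $S_*$ so small that $\rho\le1$ and $C'_\beta\rho\le\frac18$ when $S\le S_*$. By \eqref{eq:IQ}, $I_Q+I_Z\ge0$. The constants $\beta$ and $\Gamma$ are now fixed, and below we decrease $S_*$ as needed.

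\smallskip
(b) Put $X_i=\eta_0+\nabla_\sigma U_i\in T_zM$. As $S\to0$, we have $\eta_0+\hat U_i=X_i+o(|X|)$, so \eqref{eq:v1} gives $|\eta|^2=(1+o(1))|X|^2$. Since $Q$ annihilates constants, \eqref{eq:small} gives $(Q\hat U)_i+\hat Z_i=(QX)_i+o(|X|)$. By \eqref{eq:v3},
\begin{align*}
\ip{\nabla_\eta H_i}{\eta_i}=\ip{X_i}{(QX)_i}+o(|X|^2).
\end{align*}
As $X_0=\eta_0$, the claim follows from \eqref{eq:flat}.

\smallskip
(c) For $i\ge1$, write the geodesic from $Y_{i-1}$ to $Y_i$ as $\gamma(t)=\exp_zW(t)$. Then $|W|\le|U|\le1$ and $|\dot W|\le\ell$. The geodesic equation gives $|\ddot W|\le C\ell^2$, so
\begin{align*}
E_i=\mathrm d\exp_z|_{U_i}\dot W(1),\qquad\dot W(1)=\Delta U_i+O(\ell^2).
\end{align*}
Lemma~\ref{lem:sbp}(c) and \eqref{eq:small} now give $|H_i-E_i|\le\frac1{50}N^{-3/2}\ell+o(\ell)$. For $i=0$ we have $H_0-E_0=Z_0=o(\ell)$.

\smallskip
(d) Since $\sum_i((QU)_i+Z_i)=U_N$, formula \eqref{eq:v2} gives
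\begin{align*}
\ip{H}{\eta}=\ip{U_N}{\eta_0}+O(|U||\hat U|).
\end{align*}
We prove the same for $E$. Let $K$ be the Killing field with $K(z)=\eta_0$ and $\nabla K(z)=0$. Its value at $\exp_zW$ is the variation considered in Lemma~\ref{lem:var} when $\nabla_\sigma W=0$, that is, when $\hat W=[W,\eta_0]$. Therefore
\begin{align*}
|\eta_i-K(Y_i)|\le C|\hat U_i|,\qquad|K(\exp_zW)|^2-|\eta_0|^2=2q(W,[W,\eta_0]).
\end{align*}
For $|W|\le1$, the last expression is within a factor $e^2$ of $|[W,\eta_0]|^2$. Take $\gamma$ and $W(t)$ as in (c). A Killing field is a Jacobi field along $\gamma$, so $|K|^2$ is convex there, and hence
\begin{align*}
|[W(t),\eta_0]|\le C\max_j|[U_j,\eta_0]|\le C|\hat U|.
\end{align*}
Moreover, $\ip{\dot\gamma}{K}$ is constant along $\gamma$. By \eqref{eq:v2},
\begin{align*}
\ip{E_i}{K(Y_i)}=\int_0^1\ip{\dot\gamma}{K}\mathrm dt=\ip{\Delta U_i}{\eta_0}+O(|U||\hat U|).
\end{align*}
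Replacing $K(Y_i)$ by $\eta_i$ changes this by $O(|U||\hat U|)$. Summing over $i$ completes the proof.
\end{proof}

\subsubsection{The global scheme}

Let $\varepsilon>0$ be small, and put $S_1=S_*e^{-2/\varepsilon^2}$. Choose smooth functions $\chi$ and $\mu$ on $[0,\infty)$ such that
\begin{itemize}
\item $0\le\chi\le1$, $\chi=1$ on $[0,S_1]$, $\chi=0$ on $[S_*,\infty)$, and $S|\chi_S|\le\varepsilon^2$;
\item $\mu=0$ on $[0,e^{-2}S_1]$, $\mu=\varepsilon$ on $[S_1,\infty)$, and $0\le S\mu_S\le\varepsilon$.
\end{itemize}
Here the subscript $S$ denotes a derivative. Such functions are obtained by smoothing piecewise linear functions of $\log S$. The scheme of Theorem~\ref{thm:main} is \eqref{eq:scheme} with the weights of Lemma~\ref{lem:sbp} and
\begin{align}
D=E+\chi(S)\,(H-E)+\mu(S)\grad S. \label{eq:D}
\end{align}
This field is $C^1$ and vanishes on the diagonal. It is equivariant, since it is built from $\exp$, $\log$ and the metric.

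\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We show that $D$ is admissible if $\varepsilon$ is small enough, depending only on $p$. With $S'=\ip{\grad S}{\eta}$,
\begin{align}
B_D=(1-\chi)B_E+\chi B_H+\chi_SS'\ip{H-E}{\eta}+\mu B_{\grad S}+\mu_S(S')^2. \label{eq:blend}
\end{align}
The first two terms together are at least $\frac12(|\eta_N|^2-|\eta_0|^2)$, and the last is nonnegative. Let $h_i$ be associated with the geodesic from $Y_0$ to $Y_i$. By \eqref{eq:jacobi},
\begin{align*}
B_{\grad S}(\eta)=\sum_i\big(\dot h_i(1)-\dot h_i(0)\big)\ge0.
\end{align*}
Where $\chi_S\ne0$, we have $\mu=\varepsilon$ and $|U|\le1$. Lemma~\ref{lem:var} then gives $\mu B_{\grad S}\ge\varepsilon e^{-2}|\hat U|^2$. On the other hand, $|S'|\le|U||\hat U|$, so by Lemma~\ref{lem:local}(d) the third term of \eqref{eq:blend} is at most $C\varepsilon^2|\hat U|^2$ in modulus. This proves \eqref{eq:A1} for small $\varepsilon$.

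For \eqref{eq:A2}, we use the weighted form of \eqref{eq:blend}. Since $|\grad S|\le C\sqrt S$ everywhere and $|H-E|\le C\sqrt S$ where $S\le S_*$, the terms containing $\chi_S$ and $\mu_S$ are $O(\varepsilon)|\eta|^2$. By \eqref{eq:convex},
\begin{align*}
B^a_{\grad S}(\eta)=\sum_i\big(a_i\dot h_i(1)-a_0\dot h_i(0)\big)\ge\frac12\sum_i(a_i-a_0)\big(|\eta_i|^2-|\eta_0|^2\big)\ge-C|\eta|^2.
\end{align*}
Thus $a_0|\eta_0|^2+B^a_D(\eta)\ge(1/(4N)-C\varepsilon)|\eta|^2$, and \eqref{eq:A2} holds with $c=1/(8N)$ for small $\varepsilon$. Part (i) follows from Proposition~\ref{prop:general} and $b_N\ge1/(2N)$.

\smallskip
(ii) We have $|\grad S|\le C\ell$. By Lemma~\ref{lem:local}(c), after decreasing $\varepsilon$ once more,
\begin{align}
|D_i-E_i|\le\delta:=\frac{\ell}{20N}\qquad\text{for all }i,\text{ on all of }M^{N+1}. \label{eq:close}
\end{align}
This fixes $\varepsilon$. Since $b_0=0$, the equation for $i=0$ reads $\log_{Y_0}u=D_0$, so $d(u,Y_0)\le\delta$. Put $\tilde E_1=-\log_{Y_1}u$ and $\tilde E_i=E_i$ for $i\ge2$. Then $|\tilde E_i-E_i|\le\delta$, and hence
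\begin{align*}
\langle D_i,\tilde E_i\rangle\ge|E_i|^2-2\delta|E_i|-\delta^2.
\end{align*}
The vector $-D_i/(\tau b_i)$ lies in $\partial V(Y_i)$. By \eqref{eq:subgrad}, the energy decreases by at least $\langle D_i,\tilde E_i\rangle/(\tau b_i)$ over the $i$th link of the chain $u,Y_1,\dots,Y_N$. The Cauchy--Schwarz inequality, $\sum_ib_i=1$ and $1/b_i\le2N$ give
\begin{align*}
\sum_{i=1}^N\frac{|E_i|^2}{b_i}\ge\ell^2,\qquad
\sum_{i=1}^N\frac{2\delta|E_i|+\delta^2}{b_i}\le4N\delta\ell+2N^2\delta^2\le\frac{\ell^2}4.
\end{align*}
Consequently $\tau(V(u)-V(u^+))\ge\frac34\ell^2$. As $d(u,u^+)\le\ell+\delta\le\frac{21}{20}\ell$, this proves the energy inequality. Summing only over the links after $Y_i$ gives
\begin{align*}
V(Y_i)-V(u^+)\ge-\frac{\ell^2}{4\tau}\ge-\big(V(u)-V(u^+)\big),\qquad i\ge1.
\end{align*}
So \eqref{eq:stages} holds, and with it \eqref{eq:half}.

\smallskip
(iii) Consider a step starting from $u(t_0)$, and put $\tilde Y_i=u(t_0+c_i\tau)$. These points have the residual
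\begin{align*}
r_i=D_i(\tilde Y)-\tau b_i\dot u(t_0+c_i\tau).
\end{align*}
We claim that $|r|\le C\zeta^{p+1}$, where $\zeta=\Lambda\tau$. Since $\ell\le\zeta$, there is $\zeta_0\in(0,1]$, depending only on $p$, such that $D(\tilde Y)=H(\tilde Y)$ and $S\le S_*$ when $\zeta\le\zeta_0$. For $\zeta>\zeta_0$ the claim holds because $|r|\le C\zeta$ by \eqref{eq:close}.

Let $\zeta\le\zeta_0$, and put $W(t)=\log_{u(t_0)}u(t_0+t\tau)$ for $0\le t\le1$. The bounds on the Christoffel symbols give, by induction, $|W^{(j)}|\le C\zeta^j$ for $1\le j\le p+1$. Hence $W$ and $\dot W$ differ by $O(\zeta^{p+1})$ from the Taylor polynomial of $W$ of degree $p$ and its derivative. Since $U_i=W(c_i)$, Lemma~\ref{lem:sbp}(a) and the definition of $v_k$ give
\begin{align*}
(QU)_i=b_i\dot W(c_i)+O(\zeta^{p+1}),\qquad|v_k|\le C\zeta^{m_k}.
\end{align*}
The second estimate implies $\rho\le C\zeta$, so $|Z|\le C\zeta^{p+1}$ by \eqref{eq:small}. As $\mathrm d\exp_z|_{U_i}\dot W(c_i)=\tau\dot u(t_0+c_i\tau)$, the claim follows.

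By Proposition~\ref{prop:general}(i), the local error is at most $C\zeta^{p+1}$. The scheme is contractive, so the error after $k\le T/\tau$ steps is at most $Ck\zeta^{p+1}\le CT\Lambda^{p+1}\tau^p$.
\end{proof}

\section{Application to DTI image denoising}

A diffusion tensor image is a point of $M=\mathrm{Sym}^+(3)^{l\times m}$, where each factor is the space of symmetric positive definite $3\times3$ matrices with the metric $\ip{X}{Y}_A=\operatorname{tr}(A^{-1}XA^{-1}Y)$. This is a simply connected symmetric space with sectional curvatures in $[-\frac12,0]$. Both theorems apply, with $\nu=1$ and with constants that do not depend on the size of the image. The only geometric operation needed to write down \eqref{eq:two} is, in each factor,
\begin{align*}
\log_AB=A^{1/2}\log\big(A^{-1/2}BA^{-1/2}\big)A^{1/2}.
\end{align*}

Given a noisy image $f$ and $\alpha>0$, the total variation model of \cite{weinmann}, also used in \cite{ceor}, has the energy
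\begin{align*}
V(u)=\frac12\sum_{i,j}d(u_{ij},f_{ij})^2+\alpha\sum_{i<l,\,j}d(u_{ij},u_{i+1,j})+\alpha\sum_{i,\,j<m}d(u_{ij},u_{i,j+1}).
\end{align*}
It is not differentiable, so the convergence theorem of \cite{ceor}, which assumes a $C^1$ energy, does not cover it. It is nonnegative and $1$-strongly convex, and its unique minimizer $u^*$ is a fixed point of our schemes. By Theorem~\ref{thm:two}, for every $\tau>0$ and every initial image, the iterates of \eqref{eq:two} have nonincreasing energy and satisfy
\begin{align*}
d(u^k,u^*)\le(1+\tau)^{-k/2}d(u^0,u^*),\qquad\sup_{k\ge0}d(u^k,u(k\tau))\le2\sqrt{\tau V(u^0)}.
\end{align*}
The iterates thus converge linearly to the minimizer, and they approximate the gradient flow uniformly in time. The schemes of Theorem~\ref{thm:main} satisfy the same estimates with $1+\tau/N$ in place of $1+\tau$.

If $d$ is replaced by $(d^2+\epsilon^2)^{1/2}$ in the regularizer, the energy is smooth and still strongly convex. Theorem~\ref{thm:main}(iii) then gives order $p$, with an error bound that depends on $\epsilon$ only through the derivatives of the exact solution.

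\section{Conclusion and outlook}

On simply connected symmetric spaces of nonpositive curvature, unconditional contractivity for monotone fields is compatible with any order of accuracy. The same schemes can be made to dissipate convex energies, and to satisfy error bounds that are independent of stiffness and dimension. We achieve this by letting the coefficients of the method depend on the distances between the stages.

The results have several limitations. The schemes are fully implicit, and the analysis assumes that the stage equations are solved exactly. Unlike discrete gradient methods, they are proved to be dissipative only for convex energies. In Theorem~\ref{thm:main}, the number of stages and the error constant may be very large, and the high-order formula is used unmodified only when the stages are very close together. The scheme \eqref{eq:two} has no such thresholds and is the natural candidate for computation, but we have not tested it numerically.

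It would be useful to find admissible fields of orders three and four with few stages and explicit coefficients. Another question is whether Theorem~\ref{thm:main} extends, as Theorem~\ref{thm:two} does, to manifolds of pinched negative curvature. The InSAR and eigenvalue problems of \cite{ceor} are posed on compact manifolds with nonconvex energies, and they lie outside the present theory.

\end{document}
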